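# From Disjoint Groups to Blind Deferrals: How much must we defer?

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibrated risk score can be made fair by deferring. One sets aside enough individuals that the remaining scores have the same distribution in every protected group. Every group-blind decision rule then equalizes predictive values and error rates on those who remain. The known method, due to Canetti et al., reads each individual's group and assumes that the groups are disjoint. We determine the cost of giving up either condition. For $k$ groups whose score distributions have bounded ratios, and tolerance $\varepsilon$, we show:

- A deferral rule that does not read group membership can keep, in the worst case, a $\Theta(\varepsilon^{k-1})$ fraction of the population if every decision rule is to be fair. It can keep a $\Theta(\varepsilon^{1-2^{1-k}})$ fraction if every Lipschitz decision rule is to be fair. We find the exact exponent for every Hölder class in between.
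- When the groups intersect, reading group membership does not improve these rates.
- The whole population can be decided by a chain of blind stages, each of them fair. The optimal length of the chain is the reciprocal of the fraction above. Randomness is essential: for two groups and Lipschitz decisions, $O(\varepsilon^{-1/2})$ randomized stages suffice, while deterministic chains can need $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$.

## 1 Introduction

A decision process with incomplete information makes errors, and much of algorithmic fairness concerns how these errors are shared among groups. Four standard measures are the positive and negative predictive values (PPV, NPV) and the false positive and false negative rates (FPR, FNR). Outside of degenerate cases, they cannot all be equalized [Cho17, KMR17].

Canetti, Cohen, Dikkala, Ramnarayan, Scheffler and Smith [CCD+19] found a partial way around this. They start from a score that is calibrated on each group, and call its distribution within a group the *accuracy profile* (AP). By deferring on each individual with a suitable probability, they make the APs of the remaining individuals equal while keeping the score calibrated. The final decision can then be left to any rule that looks only at the score, and all four measures will agree on the non-deferred cases.

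The deferral probability in this method depends on the individual's group. This raises two difficulties. Group membership may be unavailable, or its use forbidden, at decision time. Also, protected groups usually intersect, a case that [CCD+19] leave open. Deferring by sex, for example, changes the make-up of each racial group, and may destroy calibration on it.

A *blind* deferral rule, which sees only the score, has neither difficulty. But it cannot change how the groups are represented at any one score, so its power is unclear. This leads to our question:

> How much of the population can a blind deferral rule keep while nearly equalizing the APs of $k$ groups? If such rules are chained, how many are needed to decide everyone?

We measure the distance between APs by the decision rules they must serve. For $\alpha\in[0,1]$, these are the rules whose acceptance probability is $\alpha$-Hölder in the score. The case $\alpha=0$ allows every rule, including hard thresholds. The case $\alpha=1$ allows the Lipschitz rules, which treat similar scores similarly in the sense of [DHP+12]. Our answer is governed by the exponent

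$$\gamma=\sum_{i=1}^{k-1}(1+\alpha)^{-i}.$$

For $\alpha=0$ it equals $k-1$. For $\alpha=1$ it equals $\frac12,\frac34,\frac78,\dots$ for two, three, four, … groups.

**Results: The limits of deferring.** There are APs, all within a constant factor of one another, on which a blind rule with tolerance $\varepsilon$ keeps only an $O(\varepsilon^\gamma)$ fraction of each group (Theorem 3.1). For intersecting groups, the same bound holds for rules that see every membership (Theorems 3.2 and 3.3). In comparison, the method of [CCD+19] keeps a constant fraction of disjoint groups with these APs, at $\varepsilon=0$. So it has no comparable extension to intersecting groups under groupwise calibration alone.

**Results: Blind chains.** For all APs with bounded ratios, and however the groups intersect, we construct a chain of $O(\varepsilon^{-\gamma})$ blind stages that decides everyone (Theorem 4.1). Each stage is exactly calibrated on each group and has $\varepsilon$-equal APs. One of the stages keeps an $\Omega(\varepsilon^\gamma)$ fraction of every group, so all the bounds above are tight. The worst-case length of the shortest chain is as follows.

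| Setting | All decision rules | Lipschitz decision rules |
|---|---|---|
| Disjoint groups, group-aware | at most $k$ | at most $k$ |
| Disjoint groups, blind | $\Theta(\varepsilon^{-(k-1)})$ | $\Theta(\varepsilon^{-(1-2^{1-k})})$ |
| Intersecting groups, aware or blind | $\Theta(\varepsilon^{-(k-1)})$ | $\Theta(\varepsilon^{-(1-2^{1-k})})$ |

The construction is randomized, and Theorem 3.4 shows that it has to be.

**Extensions and open problems.** Our stages pass the score on unchanged, and must serve a whole class of decision rules. We do not determine the rates when a stage may also average and recalibrate scores, or when it serves just one decision rule. Our bound for deterministic chains leaves a logarithmic gap.

### 1.1 Related work

The closest work is [CCD+19]. It supplies the notions of AP and niceness, the equalization method (Section 4.2 there), and the suggestion of chaining deferring classifiers (Section 6 there). Optimal post-processing under predictive parity was later characterized by Baumann, Hannák and Heitz [BHH22] and by Benger and Ligett [BL26], for group-aware rules without deferral.

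Deferral is used to promote fairness in [MPZ18, SC21], while Jones et al. [JSK+21] show that deferring by confidence can enlarge disparities. Zhou and Marecek [ZM23] bring score distributions together with a blind map, which moves the scores instead of deferring. Calibration on intersecting groups is due to [HKRR18], and fairness of pipelines is studied in [BKN+17, DI19]. We know of no earlier tight bounds for the question above.

A blind chain is a randomized stratification of the scores, so two classical methods apply to it. Binning the score itself, as in Cochran [Coc68], gives $O(\varepsilon^{-1/\alpha})$ stages when $\alpha>0$. Binning the vector of group proportions at each score, as in propensity score subclassification [RR83], gives $O(\varepsilon^{-(k-1)})$ stages. We show that the second method is optimal at $\alpha=0$, and improve polynomially on both for every $\alpha>0$.

Our construction uses Hilbert's projective metric [Bir57]. Its pairing step resembles the pivotal method of [DT98]. The pattern of one square root per dimension also occurs in de Bruijn's theorem on monotone subsequences [Kru53].

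## 2 Preliminaries

A random individual has a true type $Y\in\{0,1\}$, a score $S\in[0,1]$ taking finitely many values, and a nonempty *pattern* $G\subseteq[k]$ listing their groups. We assume $k\ge2$ and that every group has positive probability. The groups are *disjoint* if $|G|=1$ always. Conditioning on $g$ means conditioning on $g\in G$. For a distribution $P$ on scores, we write $P[f]=\sum_sP(s)f(s)$.

### 2.1 Calibration and Accuracy Profiles

We always assume that the score is *groupwise calibrated*, meaning that $\Pr[Y=1\mid S=s,g]=s$. The *AP* of group $g$ is $P_g(s)=\Pr[S=s\mid g]$. Canetti et al. call APs nice if they have a common support. We use a quantitative version.

**Definition 2.1 (Niceness).** The APs are *$\Lambda$-nice* if $P_g(s)\le e^\Lambda P_h(s)$ for all $g,h,s$. We denote their common support by $\Sigma$.

### 2.2 Deferral Rules and Chains

A *deferral rule* $a$ keeps an individual with score $s$ and pattern $\pi$ with probability $a(s,\pi)$, using fresh coins, and defers otherwise. It is *blind* if $a(s,\pi)=a(s)$. Its kept mass, *coverage* and *conditional AP* on group $g$ are

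$$\mu_g^a(s)=\Pr[S=s,\text{ kept}\mid g],\qquad c_g(a)=\sum_s\mu_g^a(s),\qquad P_g^a=\mu_g^a/c_g(a).$$

We consider only rules with positive coverage on every group. For a blind rule, $\mu_g^a(s)=a(s)P_g(s)$.

**Definition 2.2 (Chain).** A *chain* of length $T$ is a list of rules $a_1,\dots,a_T$, called stages, with $\sum_ta_t\equiv1$.

To run a chain, stage $t$ keeps an individual who reaches it with probability $a_t/(a_t+\dots+a_T)$, and passes the rest on. Thus $a_t$ is the overall probability of being decided at stage $t$.

### 2.3 Group Fairness Measures

We identify a blind post-processor with its acceptance probability $f:[0,1]\to[0,1]$. Let $\mathcal F_\alpha$ consist of those with $|f(s)-f(t)|\le|s-t|^\alpha$ for all $s\ne t$, and let

$$d_\alpha(P,P')=\sup_{f\in\mathcal F_\alpha}|P[f]-P'[f]|.$$

Then $d_0$ is the total variation distance and $d_1$ is the Wasserstein distance.

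**Definition 2.3 (Fair rule).** A rule $a$ is *$(\alpha,\varepsilon)$-fair* if, for all groups $g,h$:

1. it preserves calibration: $\sum_sP_g^a(s)\,\big|\Pr[Y=1\mid S=s,g,\text{kept}]-s\big|\le\varepsilon$;
2. it equalizes APs: $d_\alpha(P_g^a,P_h^a)\le\varepsilon$.

A chain is $(\alpha,\varepsilon)$-fair if all its stages are.

At $\varepsilon=0$ these are the two properties achieved in [CCD+19]. A blind rule satisfies the first with zero error, because its coin is independent of $(Y,G)$ given $S$.

The *confusion matrix* of $f$ on $g$ is the joint distribution of the decision and $Y$ among kept members of $g$. The four measures are computed from it. Following [CCD+19], we call the resulting error rates cFPR and cFNR.

**Claim 2.1.** *If $a$ is $(\alpha,\varepsilon)$-fair and $f\in\mathcal F_\alpha$, the groups' confusion matrices agree entrywise to within $4\varepsilon$. Each of PPV, NPV, cFPR and cFNR agrees to within $4\varepsilon/\beta$ whenever its denominators are at least $\beta$.*

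*Proof.* The true positive entry is within $\varepsilon$ of $P_g^a[sf(s)]$, and $sf(s)/2\in\mathcal F_\alpha$. So it differs between groups by at most $4\varepsilon$. For the other entries, replace $f$ by $1-f$, or $s$ by $1-s$, or both. Each measure has the form $x/(x+y)$ for two entries $x,y$, and $|xy'-x'y|\le4\varepsilon(x+y)$. ∎

### 2.4 A Schedule of Scales

The upper and lower bounds use the same sequence of scales. Let $\gamma_j=\sum_{i=1}^j(1+\alpha)^{-i}$, so that $\gamma_0=0$, $\gamma_{k-1}=\gamma$, and $(1+\alpha)\gamma_j=1+\gamma_{j-1}$.

Given $X\ge1$, let $n_j$ be the power of two with $X^{\gamma_j}\le n_j<2X^{\gamma_j}$. Then $n_0=1$, and each $r_j=n_j/n_{j-1}$ is a positive integer. Put $N=n_{k-1}$. Since $X^{1+\gamma_{j-1}}\le n_j^{1+\alpha}\le4X^{1+\gamma_{j-1}}$, we have

$$X/2\ \le\ r_jn_j^\alpha\ \le\ 4X\quad(1\le j\le k-1),\qquad X^\gamma\le N<2X^\gamma. \tag{1}$$

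## 3 The Limits of Deferring

Throughout this section, $0<\varepsilon\le\Lambda\le1$ and

$$B=12\,\big(10^6k^3\varepsilon/\Lambda\big)^{\gamma}.$$

We show in three settings that no fair rule has coverage above $B$. The coverages of a chain's stages sum to one, so a chain of such rules has length at least $1/B$.

We use the schedule with $X=\Lambda/(10^6k^3\varepsilon)$. If $X<1$ then $B>1$ and the coverage bounds are vacuous. So in Sections 3.1–3.3 we assume $X\ge1$. Then $k\varepsilon\le10^{-6}$ and $12/N\le B$.

### 3.1 A Hard Family of APs

We write the rank of a score with $k-1$ digits, and let each digit control the presence of one group. Equalizing that group's AP will force its digit to be nearly constant among the kept individuals. When this happens for every digit, essentially one score is left.

Index $N$ scores by strings $x=(x_1,\dots,x_{k-1})$ with $x_j\in\{0,\dots,r_j-1\}$. Let

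$$b_j=\frac{(1+1/k)^{-j}}{2n_j},\qquad s(x)=\frac14+\Big(1+\frac1k\Big)\sum_{j=1}^{k-1}b_jx_j .$$

Since $(1+1/k)b_ir_i=b_{i-1}$, the digits after position $j$ contribute at most $\sum_{i>j}(b_{i-1}-b_i)\le b_j$ to $s(x)$. Taking $j=0$ shows that all scores lie in $[\frac14,\frac34]$. Also, if $x$ and $x'$ first differ at position $j$, with $x_j<x'_j$, then

$$s(x')-s(x)\ \ge\ b_j/k\ \ge\ 1/(6kn_j). \tag{2}$$

From now on we identify $x$ with $s(x)$. Define

$$z_j(x)=\exp\Big(\frac{\Lambda x_j}{2r_j}\Big)\ \ (j<k),\qquad z_k\equiv1,\qquad P_g\propto z_g .$$

We call these the *digit APs*. The AP $P_k$ is uniform and $e^{-\Lambda/2}\le P_g/P_k\le e^{\Lambda/2}$. So the digit APs are $\Lambda$-nice, and $P_g(x)\le2/N$.

**Lemma 3.1.** *Let $\delta=625k\varepsilon$. Suppose that a blind rule $q$ on the digit APs satisfies $|P_j^q[f]-P_k^q[f]|\le\delta$ for all $j$ and all nondecreasing $f\in\mathcal F_\alpha$. Then $c_g(q)\le4/N$ for all $g$.*

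*Proof.* Let $\nu=P_k^q$, so that $\nu=q/\sum_xq(x)$. For $j<k$ let $\nu_j=P_j^q$. Then $\nu_j=\nu z_j/\lambda_j$, where $\lambda_j=\nu[z_j]$.

Call $U$ a *$j$-cut* if it is empty, or consists of all $x$ whose first $j$ digits are lexicographically at least some given string. We claim that every $j$-cut satisfies

$$|\nu_j(U)-\nu(U)|\le6kn_j^\alpha\delta. \tag{3}$$

This is clear if $U$ or its complement is empty. Otherwise, let $t$ be the largest score outside $U$, and let $w=1/(6kn_j)$. Define $f(s)=0$ for $s\le t$ and $f(s)=\min\{w,s-t\}^\alpha$ for $s>t$. This is a nondecreasing member of $\mathcal F_\alpha$. By (2), it equals $w^\alpha\mathbf 1_U$ on $\Sigma$. The hypothesis now gives (3).

The values of $\ln(z_j/\lambda_j)$ are spaced $\Lambda/(2r_j)$ apart. So there is a digit $x_j^*$ such that $|\ln(z_j(x)/\lambda_j)|\ge\Lambda/(4r_j)$ whenever $x_j\ne x_j^*$. For such $x$,

$$|\nu_j(x)-\nu(x)|\ \ge\ \big(1-e^{-\Lambda/(4r_j)}\big)\nu(x)\ \ge\ \frac{\Lambda}{8r_j}\,\nu(x). \tag{4}$$

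Let $A_j$ be the set of strings that begin with $x_1^*,\dots,x_j^*$, and let $A_0=\Sigma$. Split $A_{j-1}$ into two parts according to whether $z_j>\lambda_j$. Each part is a difference of two nested $j$-cuts, and $\nu_j-\nu$ has constant sign on it. Hence (3) gives

$$\sum_{x\in A_{j-1}}|\nu_j(x)-\nu(x)|\le24kn_j^\alpha\delta.$$

Combining this with (4) and (1),

$$\nu(A_{j-1}\setminus A_j)\ \le\ \frac{192k\,r_jn_j^\alpha\,\delta}{\Lambda}\ \le\ \frac{768kX\delta}{\Lambda}\ =\ \frac{0.48}{k}.$$

Summing over $j$ shows that the single string $x^*$ has $\nu(x^*)\ge\frac12$. Therefore $\sum_xq(x)\le2q(x^*)\le2$, and $c_g(q)\le4/N$. ∎

### 3.2 Blind Rules on Disjoint Groups

The first bound holds even if only one of the four measures is to be equalized.

**Theorem 3.1.** *There is a groupwise calibrated score on $k$ disjoint groups, with $\Lambda$-nice APs, for which every blind $(\alpha,\varepsilon)$-fair rule has coverage at most $B$ on every group. The same bound holds for every blind rule that equalizes cFPR to within $\varepsilon$ for all nondecreasing $f\in\mathcal F_\alpha$.*

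*Proof of Theorem 3.1.* Draw a group uniformly, a score $s$ from its digit AP, and a type equal to $1$ with probability $s$. The first statement follows from Lemma 3.1.

For the second, given a blind rule $a$, let $q(s)=\frac43(1-s)a(s)$. On $\Sigma$ we have $a/3\le q\le1$. By calibration, the cFPR of $f$ on group $g$ under $a$ is exactly $P_g^q[f]$. Lemma 3.1 gives $c_g(a)\le3c_g(q)\le12/N$. ∎

The cFPR is linear in $f$, and a nondecreasing $f$ is a mixture of thresholds. So at $\alpha=0$, serving only the threshold post-processors is already this expensive.

### 3.3 Group-Aware Rules on Intersecting Groups

We now let the rule see the whole pattern.

**Theorem 3.2.** *There is a groupwise calibrated score on $k$ intersecting groups, with $\Lambda$-nice APs, for which every $(\alpha,\varepsilon)$-fair rule has coverage at most $B$ on every group.*

In our example the score is too low on the intersection of the groups and too high elsewhere, and these errors cancel within each group. To preserve the cancellation, a rule must be nearly blind. We first check that Lemma 3.1 extends to nearly blind rules.

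**Lemma 3.2.** *Consider any population with the digit APs. Suppose that a rule $a$ satisfies $|P_g^a[f]-P_h^a[f]|\le2\varepsilon$ for all $g,h$ and all nondecreasing $f\in\mathcal F_\alpha$. Suppose also that some $q:\Sigma\to[0,1]$ satisfies $\|\mu_g^a-qP_g\|_1\le300k\varepsilon\,c_g(a)$ for all $g$. Then $c_g(a)\le8/N$ for all $g$.*

*Proof.* Let $\kappa=300k\varepsilon\le\frac12$, and regard $q$ as a blind rule. Then $c_g(q)\ge c_g(a)/2>0$. Moreover,

$$\|P_g^a-P_g^q\|_1\le\frac{\|\mu_g^a-\mu_g^q\|_1+|c_g(a)-c_g(q)|}{c_g(a)}\le2\kappa.$$

So $|P_g^a[f]-P_g^q[f]|\le\kappa$ for every $f$ with values in $[0,1]$. Since $2\varepsilon+2\kappa\le625k\varepsilon$, Lemma 3.1 applies to $q$, and $c_g(a)\le2c_g(q)\le8/N$. ∎

*Proof of Theorem 3.2.* We describe the population by unnormalized weights. At each score $s$ of the digit APs:

- the pattern $[k]$ has weight $1$, and has $Y=1$ with probability $s+\frac14$;
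- each pattern $\{g\}$ has weight $u_g(s)=2z_g(s)-1\in[1,3]$, and has $Y=1$ with probability $s-\frac1{4u_g(s)}$.

These probabilities lie in $[0,1]$. Group $g$ has weight $2z_g(s)$ at $s$, so its AP is $P_g$. The two deviations from $s$ cancel, so the score is groupwise calibrated.

Let $a$ be $(\alpha,\varepsilon)$-fair. Write $q(s)=a(s,[k])$ and $a_g(s)=a(s,\{g\})$, and let $M_g$ be the total weight kept from group $g$. The calibration condition of Definition 2.3 reads

$$\frac1{4M_g}\sum_s|q(s)-a_g(s)|\le\varepsilon.$$

Replacing $a$ by the blind rule $q$ changes the kept weights of group $g$ by $\sum_su_g(s)|q(s)-a_g(s)|\le12\varepsilon M_g$ in $\ell_1$ norm. Dividing by the total weight of the group gives $\|\mu_g^a-qP_g\|_1\le12\varepsilon\,c_g(a)$. Lemma 3.2 finishes the proof. ∎

One might hope to escape by giving up calibration of the kept scores and asking only for equal confusion matrices. This fails if groupwise calibration is all that is known about the true types.

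**Theorem 3.3.** *Let $k\ge3$. There is a distribution of $(S,G)$ with $\Lambda$-nice APs for which the following holds. Suppose that a rule $a$ makes the groups' confusion matrices agree entrywise to within $\varepsilon$, for every nondecreasing $f\in\mathcal F_\alpha$ and every conditional law of $Y$ that makes $S$ groupwise calibrated. Then $a$ has coverage at most $B$ on every group.*

*Proof of Theorem 3.3.* At each score of the digit APs, give every pattern $\{g,h\}$ with $g\neq h$ weight $1$. Give every pattern $\{g\}$ weight $u_g=kz_g-(k-1)\ge1$. Group $g$ then has weight $kz_g\le2k$, so its AP is $P_g$. Write $a_g$ and $a_{gh}$ for the rule on these patterns. Let $M_g$ be the weight kept from group $g$, and let $M=\max_gM_g$.

Fix $g\ne h$, and let $\sigma(s)$ be the sign of $a_{gh}(s)-a_g(s)$. Consider two laws for $Y$. Under the first, $Y=1$ with probability $s$ on every pattern. The second changes this probability by $\sigma/4$ on $\{g,h\}$, by $-\sigma/(4u_g)$ on $\{g\}$, and by $-\sigma/(4u_h)$ on $\{h\}$. Both make the score groupwise calibrated.

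Taking $f\equiv1$ shows that, under either law, the groups' kept base rates agree to within $\varepsilon$. The kept base rate of a third group is the same under both laws. So that of group $g$ changes by at most $2\varepsilon$. This change equals $\|a_{gh}-a_g\|_1/(4M_g)$, and therefore

$$\|a_{gh}-a_g\|_1\le8\varepsilon M\qquad\text{for all }g\ne h.$$

Let $q=a_k$. Following the path $\{g,h\},\{g\},\{g,k\},\{k\}$, or a final part of it, shows that the rule on every pattern is within $24\varepsilon M$ of $q$ in $\ell_1$ norm. Replacing $a$ by $q$ thus changes each group's kept weights by at most $48k\varepsilon M\le M/8$ in $\ell_1$ norm.

In particular, $q$ keeps weight at least $7M/8$ from some group. Since $1\le z_g\le e^{1/2}$, it keeps at least $M/2$ from every group. Hence $M_g\ge M/2-M/8\ge M/3$ for all $g$, and so

$$\|\mu_g^a-qP_g\|_1\le144k\varepsilon\,c_g(a).$$

Finally, $P_g^a[f]$ is a sum of two entries of the confusion matrix, so it differs between groups by at most $2\varepsilon$. Lemma 3.2 applies. ∎

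### 3.4 Deterministic Rules

A rule is *deterministic* if it takes values in $\{0,1\}$. Cutting $[0,1]$ into $\lceil1/\varepsilon\rceil$ equal intervals gives a deterministic blind $(1,\varepsilon)$-fair chain. This is nearly the best possible, already for two groups.

**Theorem 3.4.** *Let $m\ge2$ be an integer with $\varepsilon<\Lambda/\big(96m(2\log_2m+1)\big)$. There are two $\Lambda$-nice APs for which every deterministic blind $(1,\varepsilon)$-fair chain has length at least $m$.*

*Proof of Theorem 3.4.* Use the scores $i/m$ for $1\le i\le m$. Let $P_2$ be uniform, and let $P_1(i/m)\propto y_i=1+\Lambda\{i\sqrt2\}$, where the braces denote the fractional part. These APs are $\Lambda$-nice.

If $d\ge1$ is an integer and $p$ is the integer nearest to $d\sqrt2$, then $|p-d\sqrt2|=|p^2-2d^2|/(p+d\sqrt2)\ge1/(4d)$. Hence

$$|i-i'|\,|y_i-y_{i'}|\ge\Lambda/4\qquad(i\ne i'). \tag{5}$$

It suffices to show that a fair stage keeps just one score. Suppose that a stage $a$ keeps $i_1<\dots<i_r$ with $r\ge2$. Let $\lambda\le2$ be the mean of the $y_{i_t}$, and let $D_t=\sum_{u\le t}(y_{i_u}-\lambda)$, so that $D_0=D_r=0$. For $1\le t<r$ let $\Delta_t=i_{t+1}-i_t$ and $C_t=\Delta_t|D_t|$. Put $C_0=C_r=0$. The Wasserstein distance is the area between the distribution functions, so

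$$d_1(P_1^a,P_2^a)=\frac1{mr\lambda}\sum_tC_t .$$

Call $t\in\{1,\dots,r-1\}$ *good* if no adjacent gap $\Delta_{t\pm1}$ is smaller than $\Delta_t/2$. We have $y_{i_{t+1}}-y_{i_t}=D_{t+1}-2D_t+D_{t-1}$. So for good $t$, (5) gives

$$\Lambda/4\le2(C_{t-1}+C_t+C_{t+1}).$$

From an index that is not good, we can move to a neighbor whose gap is less than half as large. Thus every index is within $\log_2m$ of a good one, and at least $(r-1)/(2\log_2m+1)$ indices are good. Summing over them,

$$\sum_tC_t\ge\frac{\Lambda(r-1)}{24(2\log_2m+1)}.$$

Since $(r-1)/(r\lambda)\ge\frac14$, we get $d_1(P_1^a,P_2^a)>\varepsilon$. ∎

## 4 Equalizing APs with Blind Deferrals

We now match Theorems 3.1–3.3. The construction uses only the APs, so it does not matter how the groups intersect.

**Theorem 4.1.** *Let $\alpha\in[0,1]$ and $0<\varepsilon\le\Lambda$. Every groupwise calibrated score with $\Lambda$-nice APs on $k$ groups has a blind $(\alpha,\varepsilon)$-fair chain of length*

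$$T\le4\,\big(8k^3\Lambda/\varepsilon\big)^{\gamma}.$$

*Every stage is exactly calibrated on every group. Some stage has coverage at least $e^{-\Lambda}/T$ on every group.*

The idea is to eliminate one group at a time. Cut the score range into $n$ intervals. Inside one interval, a post-processor varies by at most $n^{-\alpha}$, so we can tolerate a variation of $\eta\approx\varepsilon n^\alpha$ in the group proportions.

If the proportions vary by less than $\eta$, the interval is already a fair stage. If they vary by more, we can mix a little of one score into another and steer the ratio of two groups *exactly* onto a grid of spacing $\eta$. Among mixtures that land on the same grid point, those two groups count as one. Suppressing constants, the length $T_k$ for $k$ groups obeys

$$T_k\ \lesssim\ \min_n\Big(n+\frac{T_{k-1}}{\varepsilon n^\alpha}\Big),$$

which leads to the exponent $\gamma$. The rest of this section makes this precise.

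### 4.1 Merging and Steering

A *packet* is a nonzero function $p:\Sigma\to[0,\infty)$. As for blind rules, let $c_g(p)=\sum_sp(s)P_g(s)>0$ and $P_g^p=pP_g/c_g(p)$. Define

$$\ell_{gh}(p)=\ln\frac{c_g(p)}{c_h(p)},\qquad H(p,q)=\max_{g,h}|\ell_{gh}(p)-\ell_{gh}(q)|,\qquad \operatorname{disp}(p)=\max_{g,h}d_\alpha(P_g^p,P_h^p).$$

None of these changes when a packet is multiplied by a positive constant. Niceness gives $|\ell_{gh}|\le\Lambda$.

**Lemma 4.1 (Merging).** *Let $p=p_1+\dots+p_m$ be a sum of packets supported in one interval of length $w>0$, each with $\operatorname{disp}(p_i)\le\delta$. Suppose that either*

*(a) $H(p_i,p_{i'})\le\eta$ for all $i,i'$; or*

*(b) $m=2$ and $H(p,p_1)\le\eta$.*

*Then $\operatorname{disp}(p)\le\delta+\eta w^\alpha$.*

*Proof.* Fix $g,h$, and let $\omega_g(i)=c_g(p_i)/c_g(p)$. This is a distribution on the indices, and

$$P_g^p=\sum_i\omega_g(i)P_g^{p_i},\qquad\frac{\omega_g(i)}{\omega_h(i)}=\exp\big(\ell_{gh}(p_i)-\ell_{gh}(p)\big).$$

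We claim that $\omega_g$ and $\omega_h$ have total variation distance at most $1-e^{-\eta}\le\eta$.

In case (a), $\ell_{gh}(p)$ lies between the smallest and the largest $\ell_{gh}(p_i)$. So $\omega_g\ge e^{-\eta}\omega_h$ pointwise, which gives the claim. In case (b), the distance equals $|\omega_g(1)-\omega_h(1)|$, and the smaller of these two numbers is at least $e^{-\eta}$ times the larger.

For $f\in\mathcal F_\alpha$,

$$P_g^p[f]-P_h^p[f]=\sum_i\omega_g(i)\big(P_g^{p_i}[f]-P_h^{p_i}[f]\big)+\sum_i\big(\omega_g(i)-\omega_h(i)\big)P_h^{p_i}[f].$$

The first sum is at most $\delta$ in absolute value. The numbers $P_h^{p_i}[f]$ lie in an interval of length $w^\alpha$, so the second sum is at most $\eta w^\alpha$ in absolute value. ∎

**Lemma 4.2 (Steering).** *If $H(p,q)>\eta>0$, there are groups $g,h$ and a number $\theta\ge0$ such that*

$$\ell_{gh}(p)\ne\ell_{gh}(q),\qquad\ell_{gh}(p+\theta q)\in\eta\mathbb Z,\qquad H(p+\theta q,\,p)\le\eta.$$

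*Proof.* Let $\rho_i=c_i(q)/c_i(p)$ for each group $i$. Choose $g$ maximizing $\rho_i$ and $h$ minimizing it. Then $\ell_{gh}(q)-\ell_{gh}(p)=\ln(\rho_g/\rho_h)=H(p,q)>\eta$.

Since $c_i(p+\theta q)=(1+\theta\rho_i)c_i(p)$, the same two groups are extreme for every $\theta\ge0$:

$$H(p+\theta q,p)=\ell_{gh}(p+\theta q)-\ell_{gh}(p)=\ln\frac{1+\theta\rho_g}{1+\theta\rho_h}.$$

The right side is continuous, vanishes at $\theta=0$, and tends to $H(p,q)$ as $\theta\to\infty$. So it takes every value in $[0,\eta]$. One of these values puts $\ell_{gh}(p+\theta q)$ in $\eta\mathbb Z$. ∎

### 4.2 Building the Chain

*Proof of Theorem 4.1.* Use the schedule with $X=8k^3\Lambda/\varepsilon$, and let $\eta_j=\varepsilon n_j^\alpha/k$. Partition $[0,1]$ into $n_j$ equal *level-$j$ intervals*, each closed on the left. Since $n_{j-1}$ divides $n_j$, each of them lies in a level-$(j-1)$ interval.

**The procedure.** We maintain finite collections of packets, called *piles*. Initially there is one pile, containing the indicator function of each score in $\Sigma$. We run rounds $j=k-1,k-2,\dots,0$. In round $j$, for each current pile and each level-$j$ interval $I$, we do the following.

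1. While the pile has two packets $p,q$ supported in $I$ with $H(p,q)>\eta_j$:
   - Take $g,h,\theta$ from Lemma 4.2 with $\eta=\eta_j$, naming the groups so that $g<h$. Let $\tau=1/\max\{1,\theta\}$.
   - Put $\tau(p+\theta q)$ in the *child* of this pile with label $\big(g,h,\ell_{gh}(p+\theta q)\big)$.
   - Replace $p$ by $(1-\tau)p$ and $q$ by $(1-\tau\theta)q$, and discard any zero function.
2. If any packets supported in $I$ remain in the pile, remove them and output their sum as a stage.

A label does not record $I$, so a child collects packets from all intervals. The children are the piles of the next round. Each iteration of step 1 discards $p$ or $q$, so the loop ends. At all times, the packets in all piles and the stages output so far sum to the constant function $1$.

**Invariants.** We claim that at the start of round $j$:

- (i) every packet is supported in one level-$j$ interval and has $\operatorname{disp}\le(k-1-j)\varepsilon/k$;
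- (ii) every pile has a forest on $[k]$ with $k-1-j$ edges, such that $\ell_{gh}$ is constant on the pile for each edge $gh$.

Both hold for $j=k-1$, since a packet on a single score has $\operatorname{disp}=0$. Suppose that they hold at the start of round $j$. Packets that stay in their pile are only rescaled, so they keep these properties during the round.

Apply Lemma 4.1 with $w=1/n_j$, for which $\eta_jw^\alpha=\varepsilon/k$. Case (a) covers the stages output in step 2. Case (b) covers the packets created in step 1, except when $\theta=0$, where the new packet is just $p$. So every new stage and packet has $\operatorname{disp}\le(k-j)\varepsilon/k$ and is supported in $I$. This gives (i) for the next round.

For (ii), if $\ell_{g'h'}$ has the same value on $p$ and on $q$, it has that value on $p+\theta q$. So a child inherits the edges of its parent. Its label fixes $\ell_{gh}$ as well, and we add the edge $gh$.

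This edge creates no cycle. Log-ratios add along paths, so if $g$ and $h$ were connected in the parent's forest, then $\ell_{gh}$ would be constant on the parent. But $\ell_{gh}(p)\ne\ell_{gh}(q)$.

**Fairness.** In round $0$ every forest is a spanning tree, so $H$ vanishes within every pile. Step 1 is never executed, and all remaining packets are output. The stages therefore sum to $1$ and form a blind chain. Each has $\operatorname{disp}\le\varepsilon$, and each is exactly calibrated because it is blind.

**Length.** Consider a pile in round $j\ge1$. Since $H\le2\Lambda$, it has children only if $\eta_j<2\Lambda$. In that case $[-\Lambda,\Lambda]$ contains at most $2\Lambda/\eta_j+1\le4\Lambda/\eta_j$ multiples of $\eta_j$. By (1), the number of children is at most

$$\binom k2\frac{4\Lambda}{\eta_j}\ \le\ \frac{2k^3\Lambda}{\varepsilon n_j^\alpha}\ =\ \frac{X}{4n_j^\alpha}\ \le\ \frac{r_j}2 .$$

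So round $j$ starts with at most $\prod_{i>j}(r_i/2)=2^{-(k-1-j)}N/n_j$ piles. Each of them outputs at most $n_j$ stages. Summing over the rounds gives $T\le2N\le4X^\gamma$.

Finally, some stage has coverage at least $1/T$ on group $1$. By niceness, it has coverage at least $e^{-\Lambda}/T$ on every group. ∎

The procedure never holds more than $|\Sigma|$ packets. It therefore takes a number of real operations polynomial in $|\Sigma|$ and $k$.

## 5 Interpreting the Bounds

### 5.1 When Group Membership Helps

The examples in Section 3.3 use scores that are calibrated on each group but not on each pattern. This feature is necessary. Without it, group-aware rules lose only a constant factor, even at $\varepsilon=0$.

**Proposition 5.1.** *Suppose that the APs are $\Lambda$-nice.*

*(a) If the groups are disjoint, there is a $(0,0)$-fair chain of length $k$.*

*(b) If the score is calibrated on every pattern, there is a $(0,0)$-fair rule with coverage at least $2^{-k-k^2}e^{-\Lambda}$ on every group.*

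*Proof of Proposition 5.1.* In both cases every rule preserves calibration, so we need only equalize APs.

(a) Let $\bar P$ be the average of the APs, and let $\beta=e^{-\Lambda}/2$. Each $Q_t=(P_t-\beta\bar P)/(1-\beta)$ is a distribution, and their average is $\bar P$. Hence $P_g=\sum_tw_{gt}Q_t$, where $w_{gt}=(1-\beta)\mathbf 1[t=g]+\beta/k>0$. The rules $a_t(s,\{g\})=w_{gt}Q_t(s)/P_g(s)$ form a chain. Stage $t$ has conditional AP $Q_t$ in every group.

(b) For each $s$ and $g$, choose a pattern $\pi_g(s)\ni g$ with

$$\Pr[S=s,\,G=\pi_g(s)]\ \ge\ 2^{-k}\Pr[g]P_g(s)\ \ge\ 2^{-k}e^{-\Lambda}\Pr[g]P_1(s).$$

Some tuple $(\pi_1,\dots,\pi_k)$ is chosen on a set $A$ of scores with $P_1(A)\ge2^{-k^2}$. For each $s\in A$ and each pattern $\pi$ in this tuple, keep probability mass

$$2^{-k}e^{-\Lambda}P_1(s)\max\{\Pr[g]:\pi_g=\pi\}$$

from the individuals with score $s$ and pattern $\pi$. Defer on everyone else. Every group's conditional AP is then $P_1$ conditioned on $A$, and its coverage is at least $2^{-k}e^{-\Lambda}P_1(A)$. ∎

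Thus a designer who plans to equalize APs across intersecting groups has reason to calibrate the score on the patterns, and not only on the groups.

### 5.2 Fair Stages and the Overall Decision

Canetti et al. caution that fairness on the non-deferred cases need not carry over to the whole decision process. Theorem 4.1 shows that this remains so even when *every* downstream stage is fair and no stage reads group membership.

Indeed, take any blind post-processor $f\in\mathcal F_\alpha$, however unequal its error rates, and use it at every stage of the chain. By Claim 2.1, each stage has nearly the same confusion matrix on all groups. Yet the overall decision is exactly $f$. The disparity survives in how the groups are distributed over the stages. An audit of a deferring pipeline should therefore report each stage's coverage on each group, along with its error rates.
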